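# Statistical and Computational Rates for the Covariance Tensor in Orthogonal Tucker Factorized Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tucker model with orthogonal mode matrices and a heteroscedastic random core induces a covariance with product eigenvectors and free eigenvalues. We determine how accurately this covariance can be estimated, for all dimensions, ranks and sample sizes, when its eigenvalues are bounded. No eigengap or minimal signal strength is assumed. Up to a logarithm, the minimax risk is the parameter count divided by the number of subjects. We then identify a second explicit rate, which is typically polynomially larger. Up to logarithms, a polynomial-time estimator attains it and no polynomial of polylogarithmic degree improves on it. For $d\times d\times d$ images with ranks $r$, vanishing relative error is possible with about $1+d/r^2$ subjects, whereas the computational threshold is $r+d^3/r^4$.

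**Key Words:** Covariance tensors, Haar cumulants, Low-degree polynomials, Minimax rates, Random effects, Tucker decomposition, Weak separability

## 1 Introduction

Imaging studies record very large arrays on few subjects, so between-subject variation can only be learned under structural assumptions. This article asks how much a Tucker structure helps, and how much of that help is available to efficient algorithms.

**Motivation.** Roy and Sarkar (2025) analyze images of about 250,000 voxels from 101 subjects. Their subjects share semi-orthogonal mode matrices, and each has a random core with independent entries of unequal variances. They present the induced covariance tensor and its scalable computation as main contributions. Their consistency theorem concerns only the mean. It leaves open how many subjects the covariance requires and whether an accurate estimate can be computed.

**Existing Methods.** With an isotropic core, the signal covariance is a single Kronecker product. Zhen and Zwiernik (2025) give error bounds for that model, and Franks et al. (2021) and He and Cheng (2026) treat the tensor normal model. With free core variances and full ranks, the model is called weakly separable (Lynch and Chen, 2018). It is usually fitted by marginal principal components (Chen et al., 2017), which requires distinct marginal eigenvalues. Upper bounds are also known for expansions into several Kronecker products (Tsiligkaridis and Hero, 2013; Patarusau et al., 2025).

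Computational gaps are known for tensor SVD (Zhang and Xia, 2018), independent component analysis (Auddy and Yuan, 2023) and common subspaces (Agterberg, 2026). Those results concern subspaces or directions under signal-strength conditions. To our knowledge, neither the statistical nor the computational rate for the Tucker covariance has been published.

**Our Proposed Approach.** For each mode, an estimator may know nothing, the column space, or the columns themselves. We attach a cost to every such state of knowledge. From any state, we show how to learn more at that cost in polynomial time. We also construct a prior under which low-degree polynomials must pay that cost. The computational rate is therefore the cost of the worst state.

**Key Statistical Contributions.** We obtain (a) the minimax rate, (b) a gap-free polynomial-time estimator, (c) a matching low-degree lower bound, and (d) a consequence for posterior computation.

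**Outline of the Paper.** Section 2 fixes notation, Section 3 defines the model and the rates, Section 4 gives the hard priors, and Section 5 describes the estimator. Section 6 states the theorems and Section 7 discusses their limits. Proofs are in the Supplementary Materials.

## 2 Tensor Factorization Basics

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms, and $[X,Y]=XY-YX$. Constants $c,C$ depend only on the tensor order $p$. A matrix acting on one mode is identified with its tensor product with identities. A *flattening* of a tensor is a matrix obtained by dividing its indices into row and column indices.

A *resolution* of an orthogonal projection $P$ is a finite family of matrices $F_y\succeq0$ with $\sum_yF_y=P$. Omitting zero members, its *averaging map* is
$$\Psi(X)=\sum_yF_y\,\frac{\operatorname{tr}(F_yX)}{\operatorname{tr}F_y}.$$
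For the rank-one projections of an orthonormal basis, $\Psi$ keeps the diagonal. Tensor products of resolutions are resolutions, and their averaging maps are the tensor products of the individual maps.

**Lemma 1.** *For a resolution of $I_M$, we have $0\preceq\Psi\preceq\mathrm{id}$ and $\operatorname{tr}\Psi\le M$. The order-four tensor $\sum_yF_y\otimes F_y/\operatorname{tr}F_y$ has Frobenius norm at most $\sqrt M$. Its flattenings with both index groups nonempty have operator norm at most $1$.*

## 3 Random-Core Tensor Factor Model

### 3.1 Covariance Tensor Model

Let $d_s\ge2$ and $1\le r_s\le d_s$ for $s\le p$, and put $V=\prod_sd_s$ and $R=\prod_sr_s$. For $i=1,\dots,N$ we observe
$$Y^{(i)}=\eta^{(i)}\times_1A^{(1)}\cdots\times_pA^{(p)}+\epsilon^{(i)}.$$
The $d_s\times r_s$ matrix $A^{(s)}$ has orthonormal columns $u^{(s)}_a$. The core entries are $\eta^{(i)}_z\sim\mathrm{Normal}(0,v_z)$ with $v_z\in[0,1]$, the errors are standard normal, and all these variables are independent. This is the centered baseline model of Roy and Sarkar for one group, with column lengths absorbed into $v$.

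The vectorized data have covariance $\Sigma=I+\Gamma$, where
$$\Gamma=\sum_zv_zu_zu_z^{\mathsf T},\qquad u_z=u^{(1)}_{z_1}\otimes\cdots\otimes u^{(p)}_{z_p}.$$
Let $\mathcal G$ be the set of all such $\Gamma$. The loss is $\|\hat\Gamma-\Gamma\|_F^2$. The zero estimator has maximal risk $R$, and *relative error* means risk divided by $R$.

### 3.2 States of Knowledge

A *state* divides the modes into three sets: $H$ (hidden), $J$ (column space known) and $B$ (basis known). When $J\cup H\neq\emptyset$, define
$$M=\prod_{s\in B}r_s,\qquad \tau^2=\frac1N\prod_{s\in J}r_s\prod_{s\in H}d_s,\qquad r_*=\min_{s\in J\cup H}r_s,\qquad r_H=\min_{s\in H}r_s,$$
with $r_H=\infty$ if $H=\emptyset$. The *cost* of the state is
$$\Lambda=\sqrt M\,\min\{r_*\tau^2,\ r_H\tau\}.$$
Let $\Lambda^*$ be the largest cost. The state with every mode in $J$ shows that $\Lambda^*\ge R/N$. Our two rates are
$$\rho_{\rm stat}=\min\Big\{R,\ \frac{R+\sum_sd_sr_s}{N}\Big\},\qquad\rho_{\rm comp}=\min\{R,\Lambda^*\}.$$

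## 4 Prior Specification

Fix a state and $\varepsilon\in(0,1]$. The prior $\Pi_\varepsilon$ has the following independent components.

1. **Mode Matrices:** For $s\in B$, $A^{(s)}$ consists of the first $r_s$ coordinate vectors. For $s\in J$, it is a uniform orthonormal basis of their span. For $s\in H$, it is a uniform orthonormal frame in $\mathbb R^{d_s}$.
2. **Variance Parameters:** The $v_z$ are independent copies of $\theta\cdot\mathrm{Bernoulli}(\varrho)$, where
$$\theta=\varepsilon\min(1,\tau),\qquad\varrho=\frac12\min\Big\{1,\frac{\Lambda}{R\min(1,\tau^2)}\Big\}.$$

Since $\Lambda\le R\tau^2$,
$$\sigma_\Pi^2:=\mathbb E\|\Gamma\|_F^2=\varrho R\theta^2=\tfrac12\varepsilon^2\min(R,\Lambda).\tag{1}$$

The analysis of this prior rests on a bound for joint cumulants $\kappa$, taken entrywise for tensors. For fixed order, the decay of Haar cumulants is classical (Collins and Śniady, 2006). We need explicit dependence on the order and the rank.

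**Lemma 2.** *Let $u_1,\dots,u_r$ be a uniform orthonormal frame in $\mathbb R^d$, and let $T_k=\sum_au_a^{\otimes2k}$. For positive integers $k_1,\dots,k_\ell$ with sum $n$,*
$$\|\kappa(T_{k_1},\dots,T_{k_\ell})\|_F\le(4n)^{4n}\,r\,d^{-n/2}.$$

## 5 Computation

If $\Lambda^*\ge R$ or $N\le4p$, return $0$. Otherwise form $4p+1$ batches of $n=\lfloor N/(4p+1)\rfloor$ subjects.

**Filters.** Each mode carries a projection $P_s$ and a linear map $\Phi_s$ on $d_s\times d_s$ matrices.

- For $s\in H$, $P_s=I$ and $\Phi_s=\mathrm{id}$.
- For $s\in J$, $P_s$ has rank $r_s$ and $\Phi_s(X)=P_sXP_s$.
- For $s\in B$, $P_s$ has rank $r_s$ and $\Phi_s$ is the averaging map of a resolution of $P_s$.

Put $\Phi=\bigotimes_s\Phi_s$. The subscript $-s$ denotes the tensor product over the other modes. Write $\langle T,T'\rangle_s=\langle T,(\Phi_{-s}\otimes\mathrm{id})T'\rangle$, with seminorm $\|\cdot\|_s$.

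**Moves.** Start with all modes in $H$. Each move uses the sample covariances $S,S'$ of two fresh batches. For the chosen mode $s$, let $\tilde S=P_s(S-I)P_s$ and $\tilde S'=P_s(S'-I)P_s$.

1. If $r_H\tau\le r_*\tau^2$, choose $s\in H$ of smallest rank. Define a symmetric $\hat W$ by $x^{\mathsf T}\hat Wx=\langle S-I,P_{-s}\otimes xx^{\mathsf T}\rangle$. Let $P_s$ project onto its top $r_s$ eigenvectors, and move $s$ to $J$.
2. Otherwise choose $s\in J\cup H$ of smallest rank. If $s\in H$, proceed as in Move 1 with $x^{\mathsf T}\hat Wx=\langle\tilde SX,\tilde S'X\rangle_s$, where $X=xe_1^{\mathsf T}$.
3. If that mode lies in $J$ instead, form $\hat{\mathcal L}(X)=\langle[\tilde S,X],[\tilde S',X]\rangle_s$ for $X=P_sXP_s$. Round it to a resolution of $P_s$ as described below, with $\beta=CL^2\Lambda^*$, $k=\lceil CL\rceil$ and $L=\log(eNV)$. Move $s$ to $B$.

After $2p$ moves every mode lies in $B$. Return $\hat\Gamma=\Phi(S-I)$, computed from the last batch.

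**Rounding.** For a finite family $K=(K_j)$ of symmetric $r\times r$ matrices and for $Z\succeq0$, put
$$\mathcal L_K(X)=\sum_j\|[K_j,X]\|_F^2,\qquad\mathcal N_Z(X)=\operatorname{tr}(X^{\mathsf T}ZX+XZX^{\mathsf T}).$$
Say that $(K,Z)$ *fits* $\hat{\mathcal L}$ if $\operatorname{tr}Z\le\beta$ and $|\hat{\mathcal L}-\mathcal L_K|\le\frac13\mathcal L_K+\mathcal N_Z$ at every $X$.

(a) Find a pair $(\tilde K,\tilde Z)$ that fits $\hat{\mathcal L}$. This is a semidefinite program in $\tilde Z$ and $\sum_j\operatorname{vec}(\tilde K_j)\operatorname{vec}(\tilde K_j)^{\mathsf T}$.

(b) Draw $\Xi_l=\sum_jg_{lj}\tilde K_j$ for $l\le k$, with independent standard normal $g_{lj}$.

(c) For each width $\gamma=12k\,2^i\sqrt{\beta/r}$ with $0\le i\le\lceil\log_2(3\sqrt r)\rceil$, draw $k$ independent uniform shifts of the grid $\gamma\mathbb Z$. For a grid point $x$, let $E_{l,x}$ be the spectral projection of $\Xi_l$ on $[x,x+\gamma)$. Over all these grids, list every $y\in\mathbb R^k$ with coordinates in the grid and $\|E_{k,y_k}\cdots E_{1,y_1}\|_F\ge\frac12$.

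(d) Among resolutions of $I_r$ indexed by the list, minimize $\sum_y\sum_l\operatorname{tr}\{F_y(\Xi_l-y_lI)^2\}$.

If a step fails, return the resolution $\{I_r\}$.

In (c), the squared norms of the partial products sum to $r$ at each depth and cannot grow under extension. Hence at most $4r$ sequences survive at each depth. The whole estimator thus needs polynomially many (in $NV$) arithmetic operations, eigendecompositions and semidefinite programs of polynomial size. As usual, we treat the last two as solved exactly.

**Lemma 3.** *Suppose that $(K,Z)$ fits $\hat{\mathcal L}$. Suppose also that, in some orthonormal basis, the off-diagonal parts of the $K_j$ have total squared Frobenius norm at most $\beta$. Then, with probability at least $1-Cr^2e^{-ck}$, the output of the rounding satisfies*
$$\sum_j\langle K_j,(\mathrm{id}-\Psi)K_j\rangle\le Ck^2\beta.$$

Several ingredients have precedents. Move 2 adapts bias-adjusted sums of squares (Lei and Lin, 2023). Commutator forms and random combinations are used for joint diagonalization by Maehara and Murota (2011) and He and Kressner (2024). Random spectral cuts go back to Connes (1976), and the operator in (d) appears in Cerjan et al. (2023).

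## 6 Finite-sample Properties

**Theorem 1.** *For all dimensions, ranks and $N\ge1$,*
$$c\,\rho_{\rm stat}\le\inf_{\hat\Gamma}\sup_{\Gamma\in\mathcal G}\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le C\rho_{\rm stat}\log(eN).$$

The next two theorems are our main result.

**Theorem 2.** *The polynomial-time estimator of Section 5 satisfies*
$$\sup_{\Gamma\in\mathcal G}\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le C\rho_{\rm comp}\log^4(eNV).$$

**Theorem 3.** *There is $C_0=C_0(p)$ with the following property. Let $D\ge1$ and $\varepsilon=(2D)^{-C_0}$, and draw $\Gamma$ from $\Pi_\varepsilon$ for a state of largest cost. Every matrix-valued polynomial $f$ of degree at most $D$ in the data satisfies*
$$\mathbb E\|f(Y)-\Gamma\|_F^2\ge\frac{\rho_{\rm comp}}{50\,(2D)^{2C_0}}.$$

**Corollary 1.** *If all ranks equal $r$, then*
$$\Lambda^*=r\max\Big\{\frac RN,\ \min\Big(\frac VN,\sqrt{\frac VN}\Big)\Big\}.$$
*In the weakly separable case $d_s=r_s$, with $r_1\le\dots\le r_p$,*
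$$\Lambda^*=\frac RN\max_s\frac{r_s}{\sqrt{r_1\cdots r_{s-1}}}.$$

In the first formula, $rR/N$ is the price of finding the rotations inside the column spaces. The other term is the price of finding those spaces. It decays only like $N^{-1/2}$ until there are as many subjects as voxels.

For $p=3$, $d_s=d$ and $r_s=r$, the thresholds for vanishing relative error are $N\approx1+d/r^2$ and $N\approx r+d^3/r^4$, up to logarithms. When $r\ge\sqrt d$, any diverging number of subjects suffices statistically. The computational threshold is at least of order $d^{3/5}$ for every rank.

**Corollary 2.** *Under the prior of Theorem 3, a posterior draw has Bayes risk at most $C\rho_{\rm stat}\log(eN)$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\|f(Y)-\mathbb E(\Gamma\mid Y)\|_F^2\ge\frac{\rho_{\rm comp}}{50(2D)^{2C_0}}-C\rho_{\rm stat}\log(eN).$$

Whenever the two rates are polynomially separated, an efficient sampler for this posterior would therefore outperform every low-degree polynomial.

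## 7 Discussion

**Summary.** The Tucker covariance has a parametric minimax rate and a generally slower computational rate. Both are determined here up to logarithms, for every shape and sample size.

Theorem 3 is unconditional for polynomials. Reading it as a bound on all efficient algorithms relies on the low-degree heuristic (Schramm and Wein, 2022), which is not a theorem. Our estimator is not itself a polynomial. Its output is a combination of products $F_{y_1}\otimes\cdots\otimes F_{y_p}$ and need not lie in $\mathcal G$.

**Broader Applicability and Extensions.** An unknown common mean can be removed by orthonormal contrasts, at the cost of one subject. We assumed a known error variance and a bounded signal-to-noise ratio, and we imposed no smoothness. The smoothness and column-shrinkage priors of Roy and Sarkar favor smaller classes, on which the gap may narrow. Finding the rates for those classes, and for diverging core variances, remains open.

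# Supplementary Materials

## S.1 Proofs of Theoretical Results

We repeatedly use the Hanson–Wright inequality. If $S$ is the sample covariance of $n$ independent $\mathrm{Normal}(0,\Sigma)$ vectors with $\Sigma\preceq2I$, then for every matrix $T$,
$$\mathbb P\Big(|\langle S-\Sigma,T\rangle|>C\|T\|_F\sqrt{t/n}+C\|T\|\,t/n\Big)\le2e^{-t}.\tag{S.1}$$

### S.1.1 Proof of Lemma 1

Put $f_y=F_y/\sqrt{\operatorname{tr}F_y}$. By Cauchy–Schwarz,
$$0\le\langle X,\Psi X\rangle=\sum_y\langle f_y,X\rangle^2\le\sum_y\operatorname{tr}(F_yX^{\mathsf T}X)=\|X\|_F^2.$$
Since $f_y^2\preceq F_y$, we get $\operatorname{tr}\Psi^2\le\operatorname{tr}\Psi\le M$. This gives the Frobenius bound and handles the flattening $12|34$.

The other balanced flattenings are the Kronecker sum of products $\sum_yF_y\otimes F_y/\operatorname{tr}F_y$, which lies between $0$ and $\sum_yF_y\otimes I=I$. Finally, the Gram matrix of the $f_y$ has norm at most one. Contracting one index with a unit vector $x$ therefore gives
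$$\Big\|\sum_yf_yx\otimes f_y\Big\|_F^2\le\sum_y|f_yx|^2\le1.\qquad∎$$

### S.1.2 Proof of Lemma 2

For $\alpha\in\mathbb N^d$, let $Q_\alpha=r^{-1}d^{|\alpha|/2}\sum_au_a^\alpha$. The entries of $T_k$ are $rd^{-k}Q_\alpha$ with $|\alpha|=2k$. Let $b_n$ be the maximum of $r^{\ell-1}|\kappa(Q_{\alpha_1},\dots,Q_{\alpha_\ell})|$ over all $\ell$ and all multi-indices of even sizes summing to $2n$. As $Q_0=1$, only tuples with every $|\alpha_j|\ge2$ matter when $n\ge1$. Also $b_0=b_1=1$.

By sign symmetry, an entry of the cumulant tensor vanishes unless each coordinate occurs an even number of times. At most $(2n)^nd^n$ entries remain, and each is bounded by $b_nrd^{-n}$. It therefore suffices to prove $b_n\le(4n)^{3n}$.

If $d<4n$, the moment–cumulant formula and $|Q_\alpha|\le d^{|\alpha|/2}$ give $b_n\le r^nn^nd^n\le(4n)^{3n}$.

Now let $d\ge4n$ and $n\ge2$. We use loop equations. Let $\Omega_{ij}$ generate the rotation of the whole frame in the $(i,j)$ coordinate plane. Put $\mathcal D=\sum_{i<j}\Omega_{ij}^2$ and $\mathcal E(f,g)=\sum_{i<j}\Omega_{ij}f\,\Omega_{ij}g$. On functions of one column, $\mathcal D$ is the spherical Laplacian. This, the Binet–Cauchy identity and $\langle u_a,u_b\rangle=\delta_{ab}$ give
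$$\mathcal DQ_\alpha=d\sum_i\alpha_i(\alpha_i-1)Q_{\alpha-2e_i}-|\alpha|(|\alpha|+d-2)Q_\alpha,$$
$$\mathcal E(Q_\alpha,Q_{\alpha'})=\frac dr\sum_i\alpha_i\alpha'_iQ_{\alpha+\alpha'-2e_i}-\sum_{i,j}\alpha_i\alpha'_j\,Q_{\alpha-e_i+e_j}Q_{\alpha'-e_j+e_i}.$$

Rotation invariance gives $\mathbb E[e^g\mathcal Df]=-\mathbb E[e^g\mathcal E(f,g)]$. Abbreviate $Q_j=Q_{\alpha_j}$, and take $f=Q_1$ and $g=\sum_{j\ge2}x_jQ_j$. Divide by $\mathbb Ee^g$ and extract the coefficient of $x_2\cdots x_\ell$:
$$\kappa(\mathcal DQ_1,Q_2,\dots,Q_\ell)=-\sum_{j\ge2}\kappa\big(\mathcal E(Q_1,Q_j),(Q_i)_{i\ne1,j}\big).$$
Expand the products by
$$\kappa(Q'Q'',Q_I)=\kappa(Q',Q'',Q_I)+\sum_{I'\subseteq I}\kappa(Q',Q_{I'})\,\kappa(Q'',Q_{I\setminus I'}).$$
The first factor in the sum has total degree $2j$ with $1\le j\le n-1$, and at most $\binom nj$ subsets give any one $j$. Summed over $Q_2,\dots,Q_\ell$, each family of coefficients $\alpha_i\alpha_i'$ and $\alpha_i\alpha_j'$ totals at most $2n|\alpha_1|$. Dividing by $|\alpha_1|(|\alpha_1|+d-2)\ge|\alpha_1|d$ yields
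$$b_n\le4n\,b_{n-1}+\frac{2n}d\,b_n+\frac{2nr}{d}\sum_{j=1}^{n-1}\binom njb_jb_{n-j}.$$

Since $2n/d\le\frac12$ and $r\le d$, the numbers $\bar b_n=b_n/n!$ satisfy $\bar b_n\le8\bar b_{n-1}+4n\sum_j\bar b_j\bar b_{n-j}$. The same recursion holds at all smaller orders. Because $8+4n(n-1)\le4n^2$ for $n\ge2$, induction gives $\bar b_n\le(4n^2)^{n-1}$. Hence $b_n\le(4n)^{3n}$. ∎

### S.1.3 Proof of Lemma 3

Let $(o_a)$ be the basis in the statement, and use superscripts for entries in this basis. Write $\Xi_lo_a=\zeta_{al}o_a+\xi_{al}$ with $\xi_{al}\perp o_a$, and let $\zeta_a=(\zeta_{al})_{l\le k}$.

*Step (a).* Both pairs fit $\hat{\mathcal L}$. With $Z'=\frac32(Z+\tilde Z)$, it follows that
$$\mathcal L_{\tilde K}\le2\mathcal L_K+\mathcal N_{Z'},\qquad\mathcal L_K\le2\mathcal L_{\tilde K}+\mathcal N_{Z'}.$$
The commutator $[\Xi_1,o_ao_b^{\mathsf T}]$ is the orthogonal sum of $(\zeta_{a1}-\zeta_{b1})o_ao_b^{\mathsf T}$, $\xi_{a1}o_b^{\mathsf T}$ and $-o_a\xi_{b1}^{\mathsf T}$. Thus
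$$\mathcal L_{\tilde K}(o_ao_b^{\mathsf T})=\mathbb E(\zeta_{a1}-\zeta_{b1})^2+\mathbb E|\xi_{a1}|^2+\mathbb E|\xi_{b1}|^2,$$
and the analogous identity holds for $K$. Taking $a=b$ and summing gives $\sum_a\mathbb E|\xi_{a1}|^2\le5\beta$.

Put $\phi_a=\mathbb E|\xi_{a1}|^2+Z'^{aa}+\beta/r$. Then $\sum_a\phi_a\le9\beta$, and
$$\sum_j(K_j^{aa}-K_j^{bb})^2\le2\,\mathbb E(\zeta_{a1}-\zeta_{b1})^2+2\phi_a+2\phi_b.$$

*Step (b).* By chi-square concentration, with probability at least $1-Cr^2e^{-ck}$ we have, for all $a,b$,
$$\sum_l|\xi_{al}|^2\le2k\phi_a,\qquad\sum_j(K_j^{aa}-K_j^{bb})^2\le\frac4k|\zeta_a-\zeta_b|^2+2\phi_a+2\phi_b.\tag{S.2}$$
Condition on this event.

*Step (c).* Fix $a$. One of the widths satisfies $12k\sqrt{\phi_a}\le\gamma\le24k\sqrt{\phi_a}$. For a random grid of this width, let $y$ be $\zeta_a$ rounded down to the grid. An eigenvalue $\lambda$ of $\Xi_l$ is separated from $\zeta_{al}$ with probability at most $|\lambda-\zeta_{al}|/\gamma$. By Cauchy–Schwarz,
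$$\mathbb E\sum_l|(I-E_{l,y_l})o_a|^2\le\sum_l\frac{|\xi_{al}|}{\gamma}\le\frac{k\sqrt{2\phi_a}}\gamma<\frac18.$$
For a projection $E$, we have $|o-Ex|^2\le|(I-E)o|^2+|o-x|^2$. Iterating, as in Sen (2012),
$$|o_a-E_{k,y_k}\cdots E_{1,y_1}o_a|^2\le\sum_l|(I-E_{l,y_l})o_a|^2.$$
With probability at least $\frac12$ the right side is at most $\frac14$, and then $y$ is listed. So, except with probability $r2^{-k}$, every $a$ has a listed $y(a)$ with $|y(a)-\zeta_a|^2\le Ck^3\phi_a$.

*Step (d).* The resolution $F_y=\sum_{a:y(a)=y}o_ao_a^{\mathsf T}$ has objective
$$\sum_a\Big(|y(a)-\zeta_a|^2+\sum_l|\xi_{al}|^2\Big)\le Ck^3\beta.$$
If $\Xi_l'$ is the diagonal part of $\Xi_l$, then $(\Xi_l'-y_lI)^2\preceq2(\Xi_l-y_lI)^2+2(\Xi_l-\Xi_l')^2$. The minimizer therefore satisfies
$$\sum_{y,a}F_y^{aa}|\zeta_a-y|^2\le Ck^3\beta.\tag{S.3}$$

Let $\pi_{yab}=F_y^{aa}F_y^{bb}/\operatorname{tr}F_y$, so that $\sum_b\pi_{yab}=F_y^{aa}$. For diagonal $X$,
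$$\langle X,(\mathrm{id}-\Psi)X\rangle=\tfrac12\sum_{y,a,b}\pi_{yab}(X^{aa}-X^{bb})^2.$$
Splitting each $K_j$ into its diagonal and off-diagonal parts gives
$$\sum_j\langle K_j,(\mathrm{id}-\Psi)K_j\rangle\le2\beta+\sum_{y,a,b}\pi_{yab}\sum_j(K_j^{aa}-K_j^{bb})^2.$$
Now apply (S.2), the inequality $|\zeta_a-\zeta_b|^2\le2|\zeta_a-y|^2+2|\zeta_b-y|^2$, and (S.3). ∎

### S.1.4 Proof of Theorem 1

*Upper bound.* Let $q=R+\sum_sd_sr_s$. Volumetric nets for the mode matrices in operator norm, and for $v$ in supremum norm, give a subset of $\mathcal G$ with log-cardinality at most $Cq\log(eN)$. It contains some $\Gamma_1$ with $\|\Gamma_1-\Gamma\|_F^2\le R/N$.

Let $\hat\Gamma$ be the member of this subset nearest to $S-I$, using all $N$ subjects. Then
$$\|\hat\Gamma-\Gamma\|_F^2\le R/N+2\langle S-\Sigma,\hat\Gamma-\Gamma_1\rangle.$$
Differences within $\mathcal G$ have operator norm at most one. By (S.1) and a union bound, $\|\hat\Gamma-\Gamma\|_F^2\le C\{q\log(eN)+t\}/N$ with probability at least $1-2e^{-t}$. Integrate in $t$, and use the zero estimator when its bound $R$ is smaller.

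*Lower bound.* Since $\Sigma\succeq I$, the Kullback–Leibler divergence between two data laws is at most $N\|\Gamma-\Gamma'\|_F^2/2$. Assouad's lemma with fixed modes and $v_z\in\{0,c/\sqrt N\}$ gives the bound $cR/N$.

Next fix $s$ and let $r'=\min(r_s,\lfloor d_s/2\rfloor)$. There are at least $e^{cd_sr'}$ projections $P$ of rank $r'$ at mutual squared Frobenius distance at least $cr'$ (Szarek, 1982). Consider
$$\Gamma=\vartheta P\otimes\bigotimes_{t\ne s}A^{(t)}A^{(t)\mathsf T},\qquad\vartheta^2=c\min\{1,d_sr_s/(NR)\}.$$
These matrices have mutual squared distances of order $\vartheta^2R$. Fano's lemma gives the bound $c\min(R,d_sr_s/N)$. ∎

### S.1.5 Proof Outline of Theorem 2

The trivial cases follow from $\Lambda^*\ge R/N$, so assume $\Lambda^*<R$ and $N>4p$. Define the bias $b(\Phi)=\langle\Gamma,(\mathrm{id}-\Phi)\Gamma\rangle$. It starts at zero and never exceeds $R$.

By Lemma 1, the final filter satisfies $0\preceq\Phi\preceq\mathrm{id}$ and $\operatorname{tr}\Phi\le R$. Also $\operatorname{var}\langle S,T\rangle\le8\|T\|_F^2/n$. Given the filter, the risk is therefore at most
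$$b(\Phi)+8R/n.$$

We show below that, with probability at least $1-C/N$, each of the $2p$ moves raises the bias by at most $CL^4\Lambda^*$. The exceptional event contributes at most $CR/N\le C\Lambda^*$ to the risk, so the theorem follows.

### S.1.6 Proof Details of Theorem 2

Condition on earlier moves, and let $s$ be the current mode. Write $P=P_s$ and $h=\operatorname{rank}P$. Define $m$ by $\operatorname{rank}P_{-s}=Mm$, so that $mh=N\tau^2$. Decompose
$$\Gamma=\sum_a\Gamma_a\otimes u_au_a^{\mathsf T},\qquad u_a=u_a^{(s)},\qquad0\preceq\Gamma_a\preceq I,$$
and put $w_a=\Phi_{-s}^{1/2}\Gamma_a$. Let $w_{aj}$ be the coordinates of $w_a$ in an orthonormal basis, and let $G_j=\sum_aw_{aj}u_au_a^{\mathsf T}$. Replacing $\Phi_s$ by $\Phi_s'$ raises the bias by
$$\sum_j\langle G_j,(\Phi_s-\Phi_s')G_j\rangle.\tag{S.4}$$

**Lemma 4 (Auxiliary Result).** *Suppose $h\le N\sqrt M$. Fix $\omega\in\{0,1\}$, and write $\partial_XT=TX-\omega XT$ and $e=CL^2\sqrt M\tau^2$. With probability at least $1-1/N$, for all $X=PXP$,*
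$$\Big|\langle\partial_X\tilde S,\partial_X\tilde S'\rangle_s-\|\partial_X(P\Gamma P)\|_s^2\Big|\le\tfrac13\|\partial_X\Gamma\|_s^2+e\|X\|_F^2.$$

*Proof.* Put $\Delta=P(S-\Sigma)P$ and $\Delta'=P(S'-\Sigma)P$. Since $P(\partial_X\Gamma)P=\partial_X(P\Gamma P)$, the difference to be bounded equals
$$\langle\partial_X\Delta,\partial_X\Gamma\rangle_s+\langle\partial_X\Gamma,\partial_X\Delta'\rangle_s+\langle\partial_X\Delta,\partial_X\Delta'\rangle_s.$$

*Linear terms.* Extend $(u_a)$ to at most $2h$ orthonormal vectors whose span contains the range of $P$, with $\Gamma_a=0$ for the new vectors. Take entries and blocks in this basis. Then
$$\|\partial_X\Gamma\|_s^2=\sum_{a,b}X_{ab}^2\|w_a-\omega w_b\|_F^2,$$
$$\langle\partial_X\Delta,\partial_X\Gamma\rangle_s=\sum_{a,b}X_{ab}\|w_a-\omega w_b\|_F\,\Big\langle\sum_c(\Delta_{ac}X_{cb}-\omega X_{ac}\Delta_{cb}),\ \Theta_{ab}\Big\rangle.$$
Here $\Theta_{ab}=\Phi_{-s}^{1/2}(w_a-\omega w_b)/\|w_a-\omega w_b\|_F$, with $0/0=0$, so $\|\Theta_{ab}\|_F\le1$.

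Let $\nu$ be the largest operator norm among the matrices $(\langle\Delta_{ac},\Theta_{ab}\rangle)_{a,c}$ with $b$ fixed and $(\langle\Delta_{cb},\Theta_{ab}\rangle)_{b,c}$ with $a$ fixed. By Cauchy–Schwarz, the linear term is at most
$$2\nu\|\partial_X\Gamma\|_s\|X\|_F\le\tfrac16\|\partial_X\Gamma\|_s^2+6\nu^2\|X\|_F^2$$
in absolute value. Evaluated at two unit vectors, each of these matrices gives $\langle S-\Sigma,T\rangle$ with $\|T\|_F\le1$. So (S.1) and a net argument give $\nu^2\le CL^2(h/n+h^2/n^2)$ with probability at least $1-1/(3N)$. The term with $\Delta'$ is identical.

*Quadratic term.* This term depends only on the data compressed by $P_{-s}\otimes P$. We first decouple it. Add independent Gaussian vectors to raise the covariance to $2I$, and then subtract an independent copy of the resulting sample covariance. By Jensen's inequality, neither operation decreases a moment of any seminorm of the centered sample covariance.

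The result has the law of $\frac2n\sum_i(g_i^1g_i^{2\mathsf T}+g_i^2g_i^{1\mathsf T})$, with independent standard Gaussian vectors. Up to constants in the moments, we may thus replace $\Delta$ and $\Delta'$ by $\frac1n\sum_ig_i^1g_i^{2\mathsf T}$ and $\frac1n\sum_ig_i^3g_i^{4\mathsf T}$.

The bilinear form $\langle\partial_X\Delta,\partial_{X'}\Delta'\rangle_s$ is now a sum of at most four matrix-valued Gaussian chaoses of order four. We use the iterated noncommutative Khintchine inequality (Pisier, 2003, Remark 9.8.9; see Bandeira et al., 2025). For $q\ge2$, it bounds the $L^q$ norm of the Schatten-$q$ norm of such a chaos by $Cq^2$ times the largest Schatten-$q$ norm of a flattening of its coefficient tensor. The relevant flattenings place $X$ and $X'$ on opposite sides, and each of $g^1,\dots,g^4$ on either side.

Each coefficient tensor is $n^{-2}$ times a tensor product of three factors:

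- the tensor of Lemma 1, for the modes in $B$;
- two identity matrices of size $m$, joining $g^1$ to $g^3$ and $g^2$ to $g^4$;
- a cycle of six identity matrices through $X,X',g^1,\dots,g^4$. Two have size $n$ and join $g^1$ to $g^2$ and $g^3$ to $g^4$. The other four have size $h$ and come from the trace in mode $s$.

An identity matrix contributes $1$ to the operator norm if the flattening separates its two indices. Otherwise it contributes the square root of its size. At least two links of the cycle are separated, because $X$ and $X'$ are on opposite sides.

If all the $g$'s lie on one side, the separated links have size $h$, so the norm is at most $\sqrt M\,mh/n$. Otherwise Lemma 1 bounds it by $mh\max(h,n)/n^2$. Take $q=CL$, so that Schatten and operator norms are comparable. By Markov's inequality, with probability at least $1-1/(3N)$ the quadratic term is at most
$$CL^2\big(\sqrt M\,mh/n+mh^2/n^2\big)\|X\|_F^2$$
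in absolute value. The lemma follows from $mh=N\tau^2$ and $h\le N\sqrt M$. ∎

**Moves 1 and 2.** We claim that, with probability at least $1-1/N$,
$$\tfrac23W-e'I\preceq\hat W\preceq\tfrac43W+e'I,\qquad W=\sum_{a\le r_s}\mu_au_au_a^{\mathsf T},\tag{S.5}$$
where $\mu_a\ge\|w_a\|_F^2$ and $r_se'\le CL^2\Lambda$.

In Move 1, take $\mu_a=\operatorname{tr}(P_{-s}\Gamma_a)$. Then $\mu_a\ge\|P_{-s}\Gamma_aP_{-s}\|_F^2\ge\|w_a\|_F^2$. By (S.1) and a net argument,
$$\|\hat W-W\|\le CL\big(\sqrt M\tau+d_s/N\big).$$
Here $\Lambda=r_s\sqrt{Mmd_s/N}<R\le r_sMm$. Hence $d_s/N\le Mm$, and so $d_s/N\le\sqrt M\tau$. This proves (S.5).

In Move 2 we have $r_H=r_*$, so $\tau<1$ and $h\le N$. Lemma 4 with $\omega=0$ gives (S.5) with $\mu_a=\|w_a\|_F^2$.

Let $P$ now denote the new projection. Since $W$ has rank at most $r_s$, (S.5) implies $\hat W\preceq e'I$ on the range of $I-P$. On that range, $W\preceq3e'I$ as well. Therefore
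$$\delta_s:=\sum_a\|w_a\|_F^2\,|(I-P)u_a|^2\le3r_se'\le CL^2\Lambda^*.\tag{S.6}$$
The increment (S.4) is at most $2\sum_j\|(I-P)G_j\|_F^2=2\delta_s$. Later moves only decrease $\Phi_{-s}$ in the semidefinite order. So (S.6) remains true when the $w_a$ are recomputed at a later stage.

**Move 3.** Here $h=r_s$. From $r_s\sqrt M\tau^2=\Lambda<R$ and $N\tau^2\ge R/M$, we get $h\le N\sqrt M$.

Let $K_j=PG_jP$, regarded as a matrix on the range of $P$, and let $Z_0=\sum_jPG_j(I-P)G_jP$. For $X=PXP$, block decomposition gives
$$\|[P\Gamma P,X]\|_s^2=\mathcal L_K(X),\qquad\|[\Gamma,X]\|_s^2=\mathcal L_K(X)+\mathcal N_{Z_0}(X),\qquad\operatorname{tr}Z_0\le\delta_s.$$
By Lemma 4 with $\omega=1$, the pair $(K,\ Z_0/3+eI/2)$ fits $\hat{\mathcal L}$ for $\beta=CL^2\Lambda^*$.

It remains to find a basis in which $K$ is nearly diagonal. Write $P=\hat A\hat A^{\mathsf T}$ with orthonormal columns, and take the polar decomposition $\hat A^{\mathsf T}A^{(s)}=OT$ with $0\preceq T\preceq I$. In the basis $\hat AO$, the matrix $K_j$ equals $TD_jT$, where $D_j=\operatorname{diag}_a(w_{aj})$. Moreover,
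$$(I-T)^2\preceq I-T^2=A^{(s)\mathsf T}(I-P)A^{(s)}.$$
Consequently
$$\sum_j\|TD_jT-D_j\|_F^2\le4\sum_j\|(I-T)D_j\|_F^2\le4\delta_s\le\beta.$$
Lemma 3 now bounds the increment (S.4) by $Ck^2\beta\le CL^4\Lambda^*$, with probability at least $1-1/N$. ∎

### S.1.7 Proof of Theorem 3

Write the data as $Y=X+\epsilon$, where $X$ collects the random effects. Let $\Gamma^\circ=\sum_z(v_z-\mathbb Ev_z)u_zu_z^{\mathsf T}$, and write $\|f\|_2^2=\mathbb E\|f\|_F^2$. We will show that, for every $f$ of degree at most $D$,
$$\mathbb E\langle f(Y),\Gamma^\circ\rangle\le\tfrac14\sigma_\Pi\|f\|_2.\tag{S.7}$$

This suffices. We have $\|\Gamma^\circ\|_2\le\sigma_\Pi$ and $\mathbb E\langle\Gamma,\Gamma^\circ\rangle=(1-\varrho)\sigma_\Pi^2\ge\sigma_\Pi^2/2$. Hence
$$\sigma_\Pi\|f-\Gamma\|_2\ge\mathbb E\langle\Gamma-f,\Gamma^\circ\rangle\ge\tfrac12\sigma_\Pi^2-\tfrac14\sigma_\Pi\big(\|f-\Gamma\|_2+\sigma_\Pi\big).$$
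So $\|f-\Gamma\|_2\ge\sigma_\Pi/5$, and (1) gives the theorem.

**Reduction to cumulants.** We use Theorem 2.2 of Schramm and Wein (2022). Let $\epsilon$ be standard Gaussian and independent of $(x,X)$, where $x$ is scalar and all moments are finite. Then every polynomial $g$ of degree at most $D$ satisfies
$$\{\mathbb E\,g(Y)x\}^2\le\mathbb Eg(Y)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},\qquad\text{where}\quad\sum_\alpha\frac{\kappa_\alpha t^\alpha}{\alpha!}=\frac{\mathbb E[xe^{\langle t,X\rangle}]}{\mathbb E[e^{\langle t,X\rangle}]}.$$
If the degree-$j$ part of this series is $\langle U_j,t^{\otimes j}\rangle$, its contribution to the sum is at most $j!\,\|U_j\|_F^2$. Apply this to every entry of $\Gamma^\circ$, and give $U_j$ two additional indices for the entry. By Cauchy–Schwarz, (S.7) follows from
$$\sum_{j\le D}j!\,\|U_j\|_F^2\le\sigma_\Pi^2/16.\tag{S.8}$$

Let $c_k$ be the cumulants of $v_z$, so that $|c_k|\le k^k\varrho\theta^k$. Put $q_z=\frac12\sum_{i\le N}\langle t_i,u_z\rangle^2$, and define
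$$\mathcal H=\sum_{k\ge1}\frac{c_k}{k!}\sum_zq_z^k,\qquad\mathcal A=\sum_{k\ge2}\frac{c_k}{(k-1)!}\sum_zq_z^{k-1}u_zu_z^{\mathsf T}.$$
Integrating out the cores and then $v$ turns the generating series for $\Gamma^\circ$ into
$$\frac{\mathbb E[\mathcal Ae^{\mathcal H}]}{\mathbb E[e^{\mathcal H}]}=\sum_{\ell\ge1}\frac{\kappa(\mathcal A,\mathcal H,\dots,\mathcal H)}{(\ell-1)!},$$
where the $\ell$th cumulant has $\ell$ arguments.

Expand by multilinearity. A term is indexed by $k_1\ge2$ and $k_2,\dots,k_\ell\ge1$. In this subsection $n=\sum_jk_j$, and the term has degree $2n-2$ in $t$. It is represented by a scalar of modulus at most $n^n\varrho^\ell\theta^n$ times the tensor
$$I_N^{\otimes(n-1)}\otimes\kappa(\mathbb T_{k_1},\dots,\mathbb T_{k_\ell}),\qquad\mathbb T_k=\sum_zu_z^{\otimes2k}=\bigotimes_sT_k^{(s)},$$
where $T^{(s)}_k=\sum_a(u_a^{(s)})^{\otimes2k}$.

**Counting connections.** The modes are independent. By the product formula of Leonov and Shiryaev (1959),
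$$\kappa(\mathbb T_{k_1},\dots,\mathbb T_{k_\ell})=\sum_{(\pi_s)}\ \bigotimes_s\ \bigotimes_{I\in\pi_s}\kappa\big(T^{(s)}_{k_j}:j\in I\big).$$
The sum runs over the at most $\ell^{p\ell}$ tuples of partitions of $\{1,\dots,\ell\}$ whose join is a single block.

For $s\in B$ the tensors are deterministic and have norm $\sqrt{r_s}$. Only singleton blocks contribute, and these modes give a factor $M^{\ell/2}$. For $s\in J$, the tensor $T_1^{(s)}$ is deterministic, so every index with $k_j=1$ is a singleton of $\pi_s$.

Let $\ell_1$ count the indices with $k_j=1$. Since $k_1\ge2$, the join of the partitions with $s\notin H$ has at least $\ell_1+1$ blocks. Joining with $\pi_s$ reduces the number of blocks by at most $\ell-|\pi_s|$. Thus every nonzero summand satisfies
$$\sum_{s\in H}(\ell-|\pi_s|)\ge\ell_1,\qquad\sum_{s\in J\cup H}(\ell-|\pi_s|)\ge\ell-1.$$
Because $r_H\ge r_*$, it follows that
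$$\prod_{s\in J\cup H}r_s^{|\pi_s|}\le(R/M)^\ell\,r_H^{-\ell_1}\,r_*^{-(\ell-\ell_1-1)}.$$
When $H=\emptyset$, only $\ell_1=0$ occurs.

**Summation.** Apply Lemma 2 to each block, in dimension $d_s$ for $s\in H$ and $r_s$ for $s\in J$. These dimensions have product $N\tau^2$. Using $\|I_N\|_F=\sqrt N$, the term has Frobenius norm at most
$$(Cn)^{Cn}\,\frac{r_*}{\sqrt N}\prod_ja_{k_j},\qquad a_1=\frac{\varrho R\theta}{\sqrt M\,r_H\tau},\qquad a_k=\frac{\varrho R\theta^k}{\sqrt M\,r_*\tau^k}\quad(k\ge2).$$

By (1), $\varrho R\theta^2\le\varepsilon^2\Lambda$. Since $\Lambda\le\sqrt Mr_*\tau^2$, we get $a_2\le\varepsilon^2$. Since $\Lambda\le\sqrt Mr_H\tau\min(1,\tau)$, we get $a_1\le\varepsilon$. Since $\theta\le\varepsilon\tau$, we get $a_k\le a_2\varepsilon^{k-2}$ for $k\ge2$. Hence $\prod_ja_{k_j}\le a_2\varepsilon^{n-2}$. Finally, $N\tau^2\ge r_*$ gives
$$\frac{r_*^2a_2^2}N=a_2\,\sigma_\Pi^2\,\frac{r_*}{\sqrt M\,N\tau^2}\le\varepsilon^2\sigma_\Pi^2.$$

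There are at most $2^n$ terms for each $n$. The left side of (S.8) is therefore at most
$$\sigma_\Pi^2\sum_{2\le n\le D/2+1}(Cn)^{Cn}\varepsilon^{2n-2}.$$
In this range $2n-2\ge n$ and $n\le2D$. So the sum is at most $1/16$ when $\varepsilon=(2D)^{-C_0}$ and $C_0$ is large enough. ∎

### S.1.8 Proofs of Corollaries 1 and 2

A state with $H=\emptyset$ costs $r_*R/(N\sqrt M)$. For equal ranks, this is largest when $B=\emptyset$. Every state has $M\tau^2\le V/N$, so for equal ranks the costliest state with $H\ne\emptyset$ hides all modes. This proves the first formula.

For full ranks, moving modes from $H$ to $J$ cannot lower the cost. If $s$ is the first mode outside $B$, then $M$ is smallest for $B=\{1,\dots,s-1\}$. This proves Corollary 1.

The Bayes risk of the posterior mean is at most the minimax risk, and a posterior draw has exactly twice that Bayes risk. Also,
$$\|f-\Gamma\|_2^2=\|f-\mathbb E(\Gamma\mid Y)\|_2^2+\|\mathbb E(\Gamma\mid Y)-\Gamma\|_2^2.$$
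Corollary 2 now follows from Theorems 1 and 3. ∎
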